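# Sparse Recovery with Graph Constraints: The Excess over $2k$ Measurements for Sparsity $k\ge n^{2/3+\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any linear scheme needs $2k$ measurements to identify all $k$-sparse vectors. We ask how closely this number can be approached when each measurement is the sum over a connected subgraph of an $n$-node graph. Fix $\epsilon>0$, let $n$ be large, and let $n^{2/3+\epsilon}\le k\le n/8$. For the ring with links to the four closest neighbors, the square grid and the complete graph, we show that the minimum number of measurements is $2k+\Theta(\log(n/k))$. The bounds of Wang, Xu, Mallada and Tang for these graphs are $O(k\log(n/k))$. In the same range of $k$, a graph of radius $R\le n^{\epsilon/20}$ needs at most $2k+O(R\log(Rn/k))$ measurements, and some trees of radius $R$ need at least $2k+R-1$. A graph with an $r$-partition, $r\le n^{\epsilon/100}$, needs at most $2k+O(r^4\log^2n)$. The constants depend on $\epsilon$. The results concern exact identification and do not provide an efficient decoder.

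## I. Introduction

A network operator often sees only aggregates, such as the total delay of a group of links or the sum of the readings that a group of sensors has relayed. The objects in one aggregate must be connected to each other. When only $k$ of the $n$ unknown values are non-zero, far fewer than $n$ aggregates may determine all of them, and one would like to know how much the topology adds to their number.

Wang, Xu, Mallada and Tang [1] formalized this problem and denoted the minimum number of measurements on a graph $G$ by $M^G_{k,n}$. Their method divides the nodes into groups and measures each group through a connected set called a hub. It gives $O(k\log(n/k))$ measurements for the four-neighbor ring $\mathcal G^4$ and for the grid. The bound is multiplied by $r$ for a graph with an $r$-partition, and by $R$ for a graph of radius $R$. The journal version [2] also determines the optimum for a line, which is $n+1-\lfloor (n+1)/(k+1)\rfloor$. Measurements along random walks were studied in [3], and the group testing analogue in [4]–[6].

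Sharper results are known without graph constraints. Bshouty and Mazzawi [7] showed that $0$-$1$ matrices with $O(k\log n/\log k)$ rows suffice. Ferber, Sah, Sawhney and Zhu [8] found the threshold for random sign matrices, and their theorem gives $(2+o(1))k$ measurements when $k\ge n^{2/3+\epsilon}$. Exactly $2k$ rows with bounded integer entries can suffice only when $n=O(k)$ [9], [10]. Substituting these matrices into the method of [1] does not bring the total close to $2k$, because each group of at least $2k$ nodes uses at least $2k$ measurements of its own. On $\mathcal G^4$ the total is at least $4k$.

We show that for $k\ge n^{2/3+\epsilon}$ both the logarithm and the cost of the topology can be made additive. Our contributions, for large $n$ and $n^{2/3+\epsilon}\le k\le n/8$, are the following.

**(1)** We prove $M^G_{k,n}=2k+\Theta(\log(n/k))$ for $\mathcal G^4$, the grid and the complete graph. We know of no earlier upper bound with this second term, even for the complete graph. (Section III)

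**(2)** We introduce the *guard number* $d$ of a graph and construct $2k+O(d\log(dn/k))$ measurements when $d\le n^{\epsilon/20}$. The guard number is at most the radius, and a family of trees shows that the second term is optimal up to its logarithm. (Sections III and IV-A)

**(3)** We show that an $r$-partition with $r\le n^{\epsilon/100}$ yields $2k+O(r^4\log^2 n)$ measurements. On every connected graph, $M^G_{k,n}-2k$ is bounded by a polynomial in $M^G_{1,n}$ whose degree depends only on $\epsilon$. (Sections IV-B and IV-C)

The construction varies the hub from one measurement to the next, so that almost every measurement is useful for every large set of nodes. Its analysis adapts several ideas from random matrix theory. These are the least common denominator of Rudelson and Vershynin [11], Tikhomirov's method of counting structured vectors by sampling them [12], the random rounding used by Livshyts, Tikhomirov and Vershynin [13], and the conditioning on a row basis used by Kahn, Komlós and Szemerédi [14].

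## II. Model and Problem Formulation

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, and let node $v$ carry an unknown real number $x_v$. We keep the two assumptions of [1].

**(A1)** The nodes of a measurement induce a connected subgraph.

**(A2)** A measurement returns the sum of the values of its nodes.

A design is thus a $0$-$1$ matrix $A$ whose rows are indicators of connected sets. It *identifies* all $k$-sparse vectors if $x\mapsto Ax$ is injective on the vectors with at most $k$ non-zero entries. For $k\le n/2$, this holds exactly when every $2k$ columns of $A$ are linearly independent over $\mathbb R$. Hence $2k\le M^G_{k,n}\le n$. We call $M^G_{k,n}-2k$ the *excess*.

A non-empty set $H$ is a *hub* for a set $U$ if $H$ is connected, $H\cap U=\emptyset$, and every node of $U$ has a neighbor in $H$. The union of $H$ with any subset of $U$ is then a feasible measurement.

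Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. Throughout, $\epsilon\in(0,1/3)$ is fixed. Implicit constants and the meaning of "large $n$" depend only on $\epsilon$.

| Notation | Meaning |
|---|---|
| $M^G_{k,n}$ | Least number of feasible measurements that identify all $k$-sparse vectors on $G$ |
| $M^C_{k,n}$ | The same number for the complete graph |
| $Z(v)$ | Guard set of node $v$ (Definition 1) |
| $d(G)$ | Guard number of $G$ (Definition 1) |

We study two questions.

- What is the order of the excess on the graphs considered in [1]?
- Which properties of a general graph keep the excess small?

## III. Sparse Recovery over Special Graphs

We begin with the complete graph, whose lower bounds hold for all graphs. We then introduce guard sets on $\mathcal G^4$ and apply them to the grid and to trees.

### A. Complete graph

The first bound applies to several rows a pigeonhole argument used in [9] (see also [8]).

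**Theorem 1.** *For every $G$ and $1\le k\le n/2$,*
$$M^G_{k,n}\ \ge\ M^C_{k,n}\ \ge\ 2k+\lfloor\log_2(n/k)\rfloor-2 .$$

*Proof.* Suppose that $A$ has $m$ rows and identifies all $k$-sparse vectors. Put $j=\lfloor\log_2(n/(2k))\rfloor$. The columns are distinct, so $m\ge j$. At least $n/2^j\ge2k$ columns agree in the first $j$ rows, and on these columns those rows have rank at most one. Therefore $2k\le m-j+1$. ∎

For $k\le n/8$ the excess is thus at least $\frac14\log_2(n/k)$. A small excess also requires $k$ to be large, by a classical coin weighing argument that goes back to Erdős and Rényi [15].

**Proposition 1.** *For $1\le k\le n/2$, $M^C_{k,n}\ge 2k\log(n/k)/\log(6k)$.*

*Proof.* Measure the indicator of a uniformly random $k$-set. Each outcome is an integer with variance at most $k/4$, so its entropy is at most $\frac12\log(2\pi e(k/4+1/12))\le\frac12\log(6k)$. The outcomes together determine the set, whose entropy is at least $k\log(n/k)$. ∎

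In particular, no graph has excess $o(k)$ when $k\le n^{1/2-\epsilon}$.

### B. Ring with links to the four closest neighbors

The graph $\mathcal G^4$ has node set $\mathbb Z_n$, and node $i$ is adjacent to $i\pm1$ and $i\pm2$. The explicit construction in [1] uses two hubs, the odd nodes and the even nodes. The random construction in [1] rests on a more flexible fact: if $U$ contains no two consecutive nodes, then $V\setminus U$ is connected. So node $i$ may be left out of the hub whenever node $i+1$ is kept. We turn this local rule into a definition.

**Definition 1 (guard sets).** Assign to each node $v$ a set $Z(v)\subseteq V\setminus\{v\}$. Call $U\subseteq V$ *admissible* if $Z(v)\cap U=\emptyset$ for every $v\in U$. The sets $Z(v)$ are *guard sets* if every admissible set has a hub. The *guard number* $d(G)$ is the least integer $d\ge1$ for which $G$ has guard sets of size at most $d$.

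The following is our main result.

**Theorem 2.** *Let $n$ be large, let $n^{2/3+\epsilon}\le k\le n/2$, and suppose that $d=d(G)\le n^{\epsilon/20}$. Then*
$$M^G_{k,n}\le 2k+O\big(d\log(dn/k)\big).$$

*Proof.* The measurements are constructed in Section IV-A and analyzed in the Appendix. ∎

The sets $Z(i)=\{i+1\}$ show that $d(\mathcal G^4)=1$. Adding links cannot increase the guard number. Theorems 1 and 2 therefore give matching bounds.

**Theorem 3.** *Let $n$ be large and $n^{2/3+\epsilon}\le k\le n/8$. If $G$ contains $\mathcal G^4$ as a spanning subgraph, then*
$$M^G_{k,n}=2k+\Theta(\log(n/k)).$$
*In particular, this holds for $\mathcal G^4$ and for the complete graph.*

In this range a graph with $2n$ links matches the complete graph in the leading constant and in the order of the second term.

### C. Two-dimensional grid

Let $\mathcal G^{2d}$ be the $\sqrt n\times\sqrt n$ grid. Let $Z(v)$ consist of the at most eight nodes that surround $v$ horizontally, vertically and diagonally. This set is connected and contains all neighbors of $v$. If $U$ is admissible, a path between two nodes outside $U$ can be rerouted through $Z(v)$ around each $v\in U$. Hence $V\setminus U$ is a hub for $U$, and $d(\mathcal G^{2d})\le8$. Theorems 1 and 2 give the following.

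**Theorem 4.** *For large $n$ and $n^{2/3+\epsilon}\le k\le n/8$, the minimum number of measurements on $\mathcal G^{2d}$ is $2k+\Theta(\log(n/k))$.*

### D. Tree

In a rooted tree of depth $R$, let $Z(v)$ be the set of proper ancestors of $v$. If an admissible set $U$ is empty or consists of the root, then a child of the root is a hub for it. Otherwise $\bigcup_{v\in U}Z(v)$ is a hub. So the guard number is at most $R$. A breadth-first spanning tree extends this bound to every graph of radius $R$.

**Theorem 5.** *(a) Let $n$ be large and $n^{2/3+\epsilon}\le k\le n/2$. Every graph of radius $R\le n^{\epsilon/20}$ satisfies $M^G_{k,n}\le2k+O(R\log(Rn/k))$.*

*(b) For $R\ge2$ and $n\ge4k+2R-1$, there is an $n$-node tree $G$ of radius $R$ with $M^G_{k,n}\ge2k+R-1$.*

*Proof.* Part (a) follows from Theorem 2.

For (b), take a path with $2R-1$ nodes and attach at least $2k$ leaves to each end. The columns of an identifying matrix are distinct. So for each of the $2R-2$ links of the path, some measurement contains exactly one end of that link. By symmetry, assume that for $R-1$ of these links it contains the left end.

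Such a measurement is connected, so it contains no node to the right of its link. These $R-1$ measurements are therefore distinct, and they vanish on the leaves at the right end. The other rows must have rank at least $2k$ on those leaves. ∎

The trees in (b) have excess at least $d(G)-1$. Thus the second term in Theorem 2 cannot be improved in general by more than its logarithmic factor.

## IV. Sparse Recovery over General Graphs

Section IV-A constructs the measurements for Theorem 2. Section IV-B shows that a graph has small guard sets whenever its nodes can be covered by a few groups with hubs. Section IV-C derives a bound for every connected graph.

### A. Measurement Construction Based on Guard Sets

Assume the hypotheses of Theorem 2, and fix guard sets of size at most $d$. Let $C_0$ be a sufficiently large constant depending on $\epsilon$, and put
$$s=2k,\qquad K=\frac ns,\qquad \phi=\frac1{32d},\qquad \Lambda=C_0\,d\log(edK),\qquad \sigma=\frac s{\Lambda^5},$$
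$$t=\lceil64d\log(8K\Lambda^5)\rceil,\qquad u=\Big\lceil\frac{\epsilon\phi s}4\Big\rceil,\qquad m=s+2t+\Big\lceil2000\,\frac su\log(8eK)\Big\rceil .$$
Since $s/u\le128d/\epsilon$, we have $m=2k+O(d\log(dn/k))$. For large $n$,
$$K\le n^{1/3-\epsilon},\quad \Lambda\le n^{\epsilon/19},\quad m\le2s,\quad \phi\ge\frac1\Lambda,\quad \frac su+1\le\Lambda,\quad \sigma\le\frac{\epsilon s}4. \tag{1}$$

We use two standard inequalities.

- *Chernoff.* A sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *McDiarmid* [16]. Suppose that changing the $j$th of several independent variables changes a function by at most $c_j$. Then the function exceeds its mean by $a>0$ or more with probability at most $\exp(-2a^2/\sum_jc_j^2)$.

We first choose $m$ hubs. The main requirement is property (c) below: for any large set of nodes, all but fewer than $t$ measurements can freely include or omit a fixed fraction of it. The few nodes that belong to many guard sets are treated separately.

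**Lemma 1.** *There are a set $B\subseteq V$ with $|B|\le dn^{2/3}$ and sets $U_1,\dots,U_m\subseteq V':=V\setminus B$ with hubs $H_1,\dots,H_m$ such that:*

*(a) the vectors $(\mathbf 1[v\in H_i])_{i\le m}$, $v\in B$, are linearly independent;*

*(b) every $v\in V'$ lies in at least $\phi m$ of the sets $U_i$;*

*(c) for every $X\subseteq V'$ with $|X|\ge\sigma$, fewer than $t$ indices $i$ satisfy $|U_i\cap X|<\phi|X|$.*

*Proof.* Let $B$ consist of the nodes that belong to more than $n^{1/3}$ guard sets, and let $B^+=\bigcup_{w\in B}Z(w)$. By (1), $|B|\le dn^{2/3}\le m/2$ and $|B^+|\le d^2n^{2/3}\le\sigma/4$. Reserve a different index $i(w)$ for each $w\in B$.

For each index $i$, mark every node of $V'$ with probability $1/(2d)$, all independently. If $i=i(w)$, also mark $w$. Let $U_i$ consist of the marked nodes $v\in V'$ for which $Z(v)$ has no marked node. If $i=i(w)$, remove the nodes of $Z(w)$ from $U_i$.

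For an unreserved index, $U_i$ is admissible, and we choose any hub for it. For $i=i(w)$, the set $U_i\cup\{w\}$ is admissible and has a hub $H$. Both $H$ and $H\cup\{w\}$ are then hubs for $U_i$. So in the square matrix $(\mathbf 1[v\in H_{i(w)}])_{w,v\in B}$ we can choose each diagonal entry freely from $\{0,1\}$. The determinant is multilinear in these entries, and their product has coefficient one. Some choice therefore makes it non-zero, which gives (a).

For fixed $v\in V'$, the events $v\in U_i$ are independent. Each has probability at least $\frac1{2d}(1-\frac1{2d})^d\ge\frac1{4d}$, unless $i=i(w)$ with $w\in Z(v)$ or $v\in Z(w)$. There are at least $m/2$ unreserved indices. Hence (b) fails with probability at most $ne^{-m/(64d)}=o(1)$.

For (c), fix a set $J$ of $t$ indices. Call $v\in V'\setminus B^+$ *poor* if it lies in fewer than $t/(16d)$ of the sets $U_i$, $i\in J$. For a node outside $B^+$, the exception above concerns at most $d\le t/2$ indices. So the node is poor with probability at most $e^{-t/(64d)}$, and the expected number of poor nodes is at most $\sigma/8$.

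Changing all the marks of one node $w\in V'$ changes this number by at most $c_w=1+|\{v:w\in Z(v)\}|$. We have $c_w\le2n^{1/3}$ and $\sum_wc_w\le2dn$. Therefore more than $\sigma/4$ nodes are poor with probability at most
$$\exp\big(-\sigma^2/(128dn^{4/3})\big)\le\exp(-n^\epsilon).$$
There are at most $m^t\le\exp(n^{\epsilon/2})$ sets $J$. We can thus fix marks for which (b) holds and every $J$ has at most $\sigma/4$ poor nodes.

Now let $|X|\ge\sigma$ and $|J|=t$. At least half of the nodes of $X$ are neither poor nor in $B^+$. Hence $\sum_{i\in J}|U_i\cap X|\ge\phi t|X|$, and (c) follows. ∎

**The measurements.** Fix the sets of Lemma 1. Measurement $i$ consists of $H_i$ and a uniformly random subset of $U_i$, chosen independently for $i=1,\dots,m$. Every measurement is feasible. The Appendix shows that, with probability $1-o(1)$, every $2k$ columns of the resulting matrix $A$ are linearly independent.

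### B. Guard Sets from an $r$-partition

An *$r$-partition* [1] divides $V$ into sets $N_1,\dots,N_r$ such that $V\setminus N_i$ is a hub for $N_i$. We only need each $N_i$ to have some hub. To convert these global hubs into small guard sets, we eliminate nodes in rounds, in the spirit of the subroutine Reduce of [1], and give each eliminated node a short detour.

For a rooted tree $\mathcal T$ and a set $X$ containing its root, let $\mathcal T[X]$ be the tree on $X\cap V(\mathcal T)$ that joins each non-root node to its nearest proper ancestor in $X$.

**Proposition 2.** *If $V$ is the union of $r$ sets that have hubs, then $d(G)=O(r^4\log n)$.*

*Proof.* Call the sets $N_1,\dots,N_r$. For each $i$, take a tree $\mathcal T_i\subseteq G$ that spans $N_i$ and its hub, is rooted in the hub, and has all nodes of $N_i$ as leaves. Let $\mathcal T_0$ be any rooted spanning tree of $G$.

For a set $X$ containing all the roots, let $F(X)=\bigcup_{i=0}^r\mathcal T_i[X]$. This is a connected graph on $X$ and a union of at most $2r$ forests. It therefore has at most $2r|X|$ links and is $4r$-colorable.

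*Claim.* If $|X|\ge16r^2$, then $F(X)$ has an independent set $Y$ of at least $|X|/(32r^2)$ non-root nodes with the following property. For each $v\in Y$, some set $Z_0(v)\subseteq X\setminus\{v\}$ of size $O(r^4\log n)$ is connected in $F(X)$ and contains all neighbors of $v$ in $F(X)$.

To prove the claim, we work in $F(X)$. Some $\mathcal T_i[X]$ has at least $|X|/r$ leaves. Attaching the other nodes one at a time never decreases the number of leaves, so some spanning tree $\mathcal T$ has at least $|X|/r$ leaves.

Divide $X$ into clusters by ball growing [17]. In the remaining graph, grow a breadth-first ball until the number of links leaving it is at most $1/(16r^2)$ times the number inside it. Remove the ball and repeat. Until a ball stops, its number of links grows by a factor exceeding $1+1/(16r^2)$ per step. So every cluster has a spanning tree of depth at most $h=O(r^2\log n)$. At most $|X|/(8r)$ links join different clusters.

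Delete these links from $\mathcal T$, and complete the resulting forest to spanning trees of the clusters. This takes at most $|X|/(8r)$ new links. From the leaves of $\mathcal T$, discard the following nodes:

- the ends of new links and of links between clusters, at most $|X|/(2r)$ in all;
- the nodes of degree above $16r^2$, at most $|X|/(4r)$ in all;
- the roots, at most $2r\le|X|/(8r)$ in all.

At least $|X|/(8r)$ leaves remain. Let $Y$ be a largest color class among them.

A node $v\in Y$ is a leaf of a spanning tree of its cluster $Q$. Thus $Q\setminus\{v\}$ is connected, and it contains all neighbors of $v$. Removing $v$ from the breadth-first tree of $Q$ leaves at most $16r^2$ rooted subtrees, each of depth at most $h$. Connect them by fewer than $16r^2$ links inside $Q\setminus\{v\}$. From each end of these links, and from each neighbor of $v$, take the path to the root of its subtree. The union $Z_0(v)$ of these paths is connected and has at most $48r^2(h+1)$ nodes. This proves the claim.

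Start from $X_0=V$. Apply the claim to $X_j$ to obtain $Y_j$, and put $X_{j+1}=X_j\setminus Y_j$. After $L=O(r^2\log n)$ rounds, $|X_L|<16r^2$. For $v\in Y_j$, choose a neighbor $p(v)$ in $F(X_j)$. It lies in $X_{j+1}$, so the sequence $p(v),p(p(v)),\dots$ reaches $X_L$ within $L$ steps, and we end it there. Define
$$Z(v)=Z_0(v)\cup\{p(v),p(p(v)),\dots\}\cup X_L\quad (v\notin X_L),\qquad Z(v)=X_L\setminus\{v\}\quad(v\in X_L).$$
These sets have size $O(r^4\log n)$.

An admissible set that meets $X_L$ is a single node and has a hub. Let $U$ be admissible and disjoint from $X_L$. We show by induction on $j$ that

$(*)$ two nodes outside $U$ that are adjacent in $F(X_j)$ are connected in $G-U$.

For $j=0$, this holds because $F(V)\subseteq G$. Since $Y_j$ is independent, a link of $F(X_{j+1})$ either belongs to $F(X_j)$ or joins two neighbors of some $v\in Y_j$. In the second case we pass through $v$ if $v\notin U$. If $v\in U$, we pass through $Z_0(v)$, which avoids $U$. This proves $(*)$.

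By $(*)$, the set $X_L$ lies in one component $H$ of $G-U$. For $v\in U$, apply $(*)$ to the admissible set $U\setminus\{v\}$ along the sequence $v,p(v),p(p(v)),\dots$. It shows that $v$ is connected to $X_L$ in $G-(U\setminus\{v\})$. Hence $v$ has a neighbor in $H$, and $H$ is a hub for $U$. ∎

Combining Proposition 2 with Theorem 2 gives the next result.

**Theorem 6.** *Let $n$ be large, $n^{2/3+\epsilon}\le k\le n/2$ and $r\le n^{\epsilon/100}$. If $V$ is the union of $r$ sets that have hubs, and in particular if $G$ has an $r$-partition, then*
$$M^G_{k,n}\le2k+O(r^4\log^2n).$$

The corresponding bound in [1, Theorem 7] is $O(rk\log(n/k))$. As an example, fix $\beta>2$. The random graph $G(n,\beta\log n/n)$ has a $2$-partition with high probability [1, Theorem 8], so $2k+O(\log^2n)$ measurements suffice for it in our range of $k$.

### C. A Bound for Every Connected Graph

Wang et al. proposed $M^G_{k,n}$ as a measure of connectivity. For large $k$, its value at $k=1$ already controls the excess.

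**Theorem 7.** *There is a constant $C=C(\epsilon)$ such that, for every connected graph $G$ and $n^{2/3+\epsilon}\le k\le n/2$,*
$$M^G_{k,n}\le2k+\big(M^G_{1,n}\big)^C.$$
*If $n$ is large and $M^G_{1,n}\le n^{\epsilon/100}$, then the excess is $O\big((M^G_{1,n})^4\log^6n\big)$.*

*Proof.* Fix $\mu=M^G_{1,n}$ measurements that identify all $1$-sparse vectors, and note that $\mu\ge\log_2(n+1)$. We show that every non-empty $X\subseteq V$ has a subset of size at least $|X|/(4\mu)$ with a hub. This is clear for $|X|=1$. Otherwise, root a spanning tree $\mathcal T$ of $G$ at a node of $X$.

If at least half of the nodes of $\mathcal T[X]$ have no children, then their proper ancestors in $\mathcal T$ form a hub for them.

If not, at least $|X|/4$ nodes with children have the same parity of depth in $\mathcal T[X]$. Matching each of them with a child gives disjoint pairs. Some measurement $S$ contains exactly one node from each of at least $|X|/(4\mu)$ pairs. Add to $S$ the interior nodes of the paths in $\mathcal T$ that join these pairs. The added nodes lie outside $X$, so the result is a hub for the other nodes of these pairs.

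Removing such subsets repeatedly covers $V$ by $O(\mu\log n)$ sets with hubs. By Proposition 2, $d(G)=O(\mu^4\log^5n)$. If $n$ is large and $\mu\le n^{\epsilon/100}$, Theorem 2 bounds the excess by $O(\mu^4\log^6n)=O(\mu^{10})$. If $\mu>n^{\epsilon/100}$, then $M^G_{k,n}\le n\le\mu^{100/\epsilon}$. Since $\mu\ge2$, increasing $C$ absorbs the constants and the remaining bounded values of $n$. ∎

## V. Conclusion

For $n^{2/3+\epsilon}\le k\le n/8$, the bounds of [1] for the four-neighbor ring and the grid can be lowered to $2k+O(\log(n/k))$, and the order of the second term is optimal. In this range, a small radius or an $r$-partition with small $r$ also costs only an additive term.

We do not know whether the excess can be $o(k)$ when $k=n^\alpha$ with $1/2<\alpha<2/3$. Proposition 1 excludes smaller exponents, and uniformly random sign matrices fail below $2/3$ [8]. The optimal dependence on $r$ in Theorem 6 is also open, as is efficient decoding with this number of measurements.

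## Appendix: Proof of Theorem 2

Let $A$ be the random matrix of Section IV-A, with rows $A_i$. The sets $B$, $U_i$ and $H_i$ are fixed. The entries $A_{iv}$ with $v\in U_i$ are independent fair bits, and all other entries are deterministic. In particular, the columns indexed by $B$ are deterministic and linearly independent. Vectors indexed by a subset of $V$ are extended by zeros.

For $T\subseteq V$, let $W_T$ be the span of the columns indexed by $T\cap B$. A unit vector $x$ with at most $s$ non-zero entries satisfies $\|Ax\|\le\sqrt{ms}\le2n$. For each integer $D\ge1$, fix a $(1/D)$-net $\mathcal W(T,D)$ of the ball of radius $2n$ in $W_T$. By the usual volume bound, we may assume
$$|\mathcal W(T,D)|\le(5nD)^{|T\cap B|}. \tag{2}$$

We first show that a sparse kernel vector must have many entries of comparable size. Next we show that it cannot have arithmetic structure. Finally we show that a vector without such structure is unlikely to be orthogonal to the surplus rows.

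### A. Kernel vectors are spread

Call a unit vector $x\in\mathbb R^{V'}$ *spread* if at least $\sigma$ of its entries satisfy $\Lambda^{-3}\le\sqrt s\,|x_v|\le\Lambda^3$.

**Lemma 2.** *With probability $1-o(1)$, every unit vector $x\in\mathbb R^{V'}$ with at most $s$ non-zero entries and $Ax\in W_V$ is spread.*

*Proof.* First fix $y\in\mathbb R^{V'}$ with $\|y\|\ge1/2$, and fix $w\in\mathbb R^m$. Lemma 1(b) gives $\sum_i\|y_{U_i}\|^2\ge\phi m\|y\|^2$. So at least $\phi m/2$ rows satisfy $\|y_{U_i}\|^2\ge\phi/8$.

For such a row, $\xi=A_iy-w_i$ is a constant plus $\frac12\sum_{v\in U_i}\pm y_v$ with independent signs. Thus $\mathbb E\xi^2\ge\phi/32$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. The Paley–Zygmund inequality gives $\Pr(\xi^2\ge\phi/64)\ge1/12$. By Chernoff's bound, this event occurs in at least $\phi m/48$ rows, except with probability $e^{-\phi m/192}$. Hence
$$\Pr\big(\|Ay-w\|<\phi\sqrt m/56\big)\le e^{-\phi m/192}. \tag{3}$$

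We now use Maurey's sampling argument [18]. Put $\beta=\sqrt s/\Lambda^2$ and $j=\lceil s/\Lambda\rceil$. Suppose that $x$ satisfies the hypotheses of the lemma and $\|x\|_1\le\beta$. Consider the random vector that equals $\beta\,\mathrm{sgn}(x_v)e_v$ with probability $|x_v|/\beta$ for each $v$, and is zero otherwise. The average $y$ of $j$ independent copies satisfies $\mathbb E\|y-x\|^2\le\beta^2/j$ and $\mathbb E\|A(y-x)\|^2\le m\beta^2/j$. So some outcome satisfies
$$\|y-x\|^2+\|A(y-x)\|^2/m\le2/\Lambda^3.$$
Then $\|y\|\ge1/2$, and some $w\in\mathcal W(V,1)$ satisfies
$$\|Ay-w\|\le\sqrt{2m/\Lambda^3}+1<\phi\sqrt m/56.$$

All such averages belong to a fixed set of at most $\binom{2n+j}{j}\le(3eK\Lambda)^j$ vectors. This is at most $e^{\phi m/1000}$ when $C_0$ is large. By (1) and (2), there are $e^{o(\phi m)}$ choices of $w$. A union bound in (3) shows that, with probability $1-o(1)$, every $x$ in the statement satisfies $\|x\|_1>\beta$.

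For such an $x$, the entries of magnitude below $1/(4\Lambda^2\sqrt s)$ contribute at most $\beta/4$ to $\|x\|_1$. Since $\|x\|=1$, so do the entries of magnitude above $4\Lambda^2/\sqrt s$. The other entries contribute at least $\beta/2$, so there are at least $s/(8\Lambda^4)\ge\sigma$ of them. ∎

### B. Resonance and small-ball probabilities

For $P\subseteq V'$, let $\delta_P(y)$ be the Euclidean distance from $y_P$ to $\mathbb Z^P$. This function is $1$-Lipschitz in $y$ and increasing in $P$. Put
$$\theta_0=\frac{\sqrt s}{2\Lambda^3},\qquad \ell=\lceil\log n\rceil,\qquad D_*=\lfloor e^{u/1600}\rfloor .$$

Call row $i$ *active* for $x$ if $\delta_{U_i}(\theta x)\ge\theta/\Lambda^6$ for all $0\le\theta\le\theta_0$. We have the following fact:
$$\text{if $x$ is spread, then fewer than $t$ rows are inactive for $x$.} \tag{4}$$
Indeed, let $X$ index the entries in the definition of a spread vector. For $v\in X$ and $0\le\theta\le\theta_0$, we have $|\theta x_v|\le1/2$. If $|U_i\cap X|\ge\phi|X|$, then $\delta_{U_i}(\theta x)^2\ge\phi\sigma\theta^2/(\Lambda^6s)\ge\theta^2/\Lambda^{12}$. Lemma 1(c) now gives (4).

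Call a set of integers *separated* if every non-trivial combination of its elements with coefficients in $\{-1,0,1\}$ has absolute value at least $n$. For an integer $D\ge1$, call $y$ *$D$-resonant on $P$* if one of the following holds.

(i) Some integer $\theta\in[\theta_0,D]$ satisfies $\delta_P(\theta y)\le\log n$.

(ii) There is a separated set of $\ell$ integers in $[1,D]$, each of whose elements $\theta$ satisfies $\delta_P(\theta y)\le\sqrt u/40$.

Call $y$ *weakly resonant on $P$* if (i) or (ii) holds with $D=D_*$ and with the two distance bounds doubled.

The next lemma bounds small-ball probabilities in the absence of resonance. The lemma after it shows that resonance is rare. The use of a maximal separated set together with a Riesz product is borrowed from the proof of Chang's lemma [19].

**Lemma 3.** *Let $x\in\mathbb R^{V'}$ be a unit vector and let $1\le D\le D_*$. Suppose that row $i$ is active for $x$ and that $x$ is not $D$-resonant on $U_i$. Then every $y\in\mathbb R^{V'}$ with $\|y-x\|\le1/D$ satisfies*
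$$\sup_{\tau\in\mathbb R}\ \mathbb E\exp\big(-D^2(A_iy-\tau)^2\big)\le\Lambda^7/D. \tag{5}$$

*Proof.* Esseen's inequality [20] states that, for an absolute constant $C_1$ and every real random variable $\xi$,
$$\sup_\tau\Pr(|\xi-\tau|\le1/D)\le\frac{C_1}D\int_0^D|\mathbb Ee^{2\pi\mathrm i\theta\xi}|\,d\theta .$$
For $\xi=A_iy$, the integrand equals $\prod_{v\in U_i}|\cos\pi\theta y_v|\le\exp(-2\delta(\theta y)^2)$, where $\delta=\delta_{U_i}$. With $a=\lfloor\theta\rfloor$ we have $\|ax-\theta y\|\le2$, so $\delta(ax)^2\le2\delta(\theta y)^2+8$. The integral is therefore at most $e^8\sum_{a=0}^De^{-\delta(ax)^2}$.

Since row $i$ is active, the terms with $a\le\theta_0$ sum to at most $1+\Lambda^6$. Let $S$ be the set of integers $a\in(\theta_0,D]$ with $\delta(ax)\le\sqrt u/40$. The terms with $a>\theta_0$ and $a\notin S$ sum to at most $De^{-u/1600}\le1$.

Since (ii) fails, a maximal separated subset of $S$ has fewer than $\ell$ elements. Every element of $S$ is within distance $n$ of one of its $\{-1,0,1\}$-combinations. Hence $|S|\le3^\ell(2n+1)\le n^3$. Since (i) fails, the terms with $a\in S$ sum to at most $n^3e^{-\log^2n}\le1$.

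Thus each interval of length $2/D$ contains $A_iy$ with probability at most $C_1e^8(\Lambda^6+3)/D$. Summing over consecutive intervals and taking $C_0$ large proves (5). ∎

**Lemma 4.** *Let $|P|=u$, and let $g\in\mathbb R^P$ have independent $N(0,\theta_0^{-2})$ entries. Then $g$ is weakly resonant on $P$ with probability at most $\rho^u$, where $\rho=18\log n/\sqrt u$.*

*Proof.* Fix $\theta\ge\theta_0$. Each $\theta g_v$ is Gaussian with variance at least one, so its reduction modulo one has density at most $2$. A ball of radius $a$ in $\mathbb R^u$ has volume at most $(a\sqrt{2\pi e/u})^u$. Summing over $\theta$, the weak form of (i) has probability at most
$$D_*\,2^u\big(2\log n\,\sqrt{2\pi e/u}\big)^u\le(17\log n/\sqrt u)^u .$$

Next fix a separated set $\{\theta_1,\dots,\theta_\ell\}$. If $\delta_P(\theta_jg)\le\sqrt u/20$, then
$$\sum_{v\in P}\cos2\pi\theta_jg_v\ge u-2\pi^2u/400\ge0.95u.$$
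For $|z|\le1$, convexity gives $e^z\le\cosh1+z\sinh1$. Therefore
$$\mathbb E\exp\Big(\sum_j\cos2\pi\theta_jg_v\Big)\le(\cosh1)^\ell\ \mathbb E\prod_j\big(1+\tanh(1)\cos2\pi\theta_jg_v\big).$$
Expand the product into $3^\ell$ complex exponentials, whose coefficients lie in $[0,1]$. One term is the constant $1$. Each other term has a frequency $\omega$ with $|\omega|\ge n$, and $\mathbb Ee^{2\pi\mathrm i\omega g_v}=e^{-2\pi^2\omega^2/\theta_0^2}\le e^{-n}$. Since $\log\cosh1<0.434$, the right side is at most $2(\cosh1)^\ell\le e^{0.44\ell}$.

By independence and Markov's inequality, all $\ell$ distance bounds hold with probability at most $e^{-0.51\ell u}$. There are at most $D_*^\ell$ separated sets. So the weak form of (ii) has probability at most $e^{-\ell u/2}\le u^{-u/2}$. Adding the two bounds proves the lemma. ∎

### C. Kernel vectors are not resonant

**Lemma 5.** *With probability $1-o(1)$, the following holds for every $T\subseteq V$ with $|T|=s$. Every spread vector $x\in\mathbb R^{T\setminus B}$ with $Ax\in W_T$ is $D_*$-resonant on $U_i$ for fewer than $t$ indices $i$.*

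*Proof.* Suppose that $T$ and $x$ violate the statement. Put $T'=T\setminus B$ and $b=|T\cap B|$. We attach some discrete data to $x$, and then take a union bound over these data.

No vector is $1$-resonant. So there is an integer $D$ with $1\le D<D_*$ such that $x$ is $D$-resonant on $U_i$ for fewer than $t$ indices, and $(D+1)$-resonant on $U_i$ for at least $t$ indices. By (4) and $m\ge s+2t$, there is a set $I$ of exactly $s$ rows to which Lemma 3 applies with this $D$. Choose $w\in\mathcal W(T,D)$ with $\|Ax-w\|\le1/D$.

Next choose disjoint blocks $P_1,\dots,P_q\subseteq T'$ of size $u$ as follows. As long as the uncovered part $X$ of $T'$ has at least $\epsilon s/4\ge\sigma$ elements, Lemma 1(c) shows that one of the $(D+1)$-resonant indices satisfies $|U_i\cap X|\ge u$. Take the next block inside $U_i\cap X$. At the end, $x$ is $(D+1)$-resonant on each block, and
$$qu\ge s-b-\epsilon s/4\ge(1-\epsilon/2)s .$$
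Call $(T,D,I,w,P_1,\dots,P_q)$ the *type* of the violation.

Fix a type. Let $\mathcal Y$ be the set of $y\in\mathbb R^{T'}$ that have $\|y\|\le2$, are weakly resonant on every block, and satisfy (5) for every $i\in I$. This is a closed set, and it does not depend on the outcome of $A$.

On the ball $\|y\|\le2$, the density of $N(0,\theta_0^{-2}\mathrm{Id})$ in $\mathbb R^{T'}$ is at least $(\theta_0/\sqrt{2\pi})^{s-b}e^{-s}$. The blocks are disjoint and $\rho<1$, so Lemma 4 gives
$$\operatorname{vol}(\mathcal Y)\le e^s\,(6\Lambda^3/\sqrt s)^{s-b}\,\rho^{(1-\epsilon/2)s}. \tag{6}$$

Consider the random variable
$$\Psi=\operatorname{vol}\{y\in\mathcal Y:\ \|A_Iy-w_I\|\le2\sqrt s/D\}.$$
For fixed $y\in\mathcal Y$, apply Markov's inequality to $\exp(-D^2\|A_Iy-w_I\|^2)$. By (5) and the independence of the rows, $y$ satisfies the condition in $\Psi$ with probability at most $(e^4\Lambda^7/D)^s$. Hence
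$$\mathbb E\Psi\le\operatorname{vol}(\mathcal Y)\,(e^4\Lambda^7/D)^s. \tag{7}$$

Now suppose that $A$ has a violation $x$ of this type. Put $\eta=1/(D\sqrt s)$. Every $y$ in the cube $x+[-\eta,\eta]^{T'}$ satisfies $\|y-x\|\le1/D$. Lemma 3 gives (5) for this $y$ and all $i\in I$. Also $\|\theta y-\theta x\|\le2$ for $0\le\theta\le D+1$, so $y$ is weakly resonant on every block. Thus the cube lies in $\mathcal Y$.

For $y$ uniform in the cube, $\mathbb E_y\|A_I(y-x)\|^2\le s^2\eta^2/3=s/(3D^2)$. So at least two thirds of the cube satisfy $\|A_I(y-x)\|\le\sqrt s/D$, and hence $\|A_Iy-w_I\|\le2\sqrt s/D$. It follows that $\Psi\ge\eta^{s-b}$.

By Markov's inequality, (6) and (7), a violation of this type has probability at most
$$(D\sqrt s)^{s-b}\,\mathbb E\Psi\le D^{-b}\Lambda^{11s}\rho^{(1-\epsilon/2)s}.$$

There are at most $(eK)^s$ choices of $T$, $e^s$ choices of $D$, $4^s$ choices of $I$, and $(s/u+1)^s\le\Lambda^s$ choices of the blocks. By (2), there are at most $(5nD)^b\le2^sD^b$ choices of $w$. The powers of $D$ cancel, and the total probability is at most
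$$\big(K\Lambda^{13}\rho^{1-\epsilon/2}\big)^s.$$
Finally, $u\ge s/\Lambda$ and $s^{1/2-\epsilon/4}\ge n^{1/3}$. By (1),
$$K\Lambda^{13}\rho^{1-\epsilon/2}\le18K\Lambda^{14}n^{-1/3}\log n\le18\,n^{-5\epsilon/19}\log n=o(1).\qquad∎$$

### D. The surplus rows

Call $z\in\mathbb R^V$ *generic* if $z_{V'}$ is a spread unit vector that is $D_*$-resonant on $U_i$ for fewer than $t$ indices. This property does not depend on the outcome of $A$.

Let $z$ be a fixed generic vector. By (4), Lemma 3 applies with $D=D_*$ and $y=x=z_{V'}$ to all but at most $2t$ rows. The number $A_iz_B$ is deterministic, so each of these rows satisfies
$$\Pr(A_iz=0)\le\Lambda^7/D_*\le e^{-u/2000}. \tag{8}$$

Suppose that the conclusions of Lemmas 2 and 5 hold, but some $s$ columns of $A$ are dependent. Take a minimal dependent set $T_0$ among them, and a non-zero kernel vector $z$ supported on $T_0$. Lemma 1(a) implies $z_{V'}\ne0$, so we may assume $\|z_{V'}\|=1$. For any $s$-set $T\supseteq T_0$, we have $Az_{V'}=-Az_B\in W_T$. By the two lemmas, $z$ is generic. By minimality, there is a set $I_0$ of $|T_0|-1$ rows such that $z$ spans the kernel of the submatrix $A_{I_0,T_0}$.

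Fix $T_0$ and $I_0$, and condition on the rows in $I_0$. These rows determine whether that kernel is spanned by a generic vector. If it is, they determine the vector up to sign. At least $m-s-2t$ rows outside $I_0$ satisfy (8), and they remain independent. So the conditional probability that $Az=0$ is at most
$$e^{-(m-s-2t)u/2000}\le(8eK)^{-s}.$$
There are at most $(eK)^s$ choices of $T_0$ and $4^s$ choices of $I_0$. The total probability is at most $2^{-s}$.

Hence, with probability $1-o(1)$, every $s=2k$ columns of $A$ are linearly independent. Therefore $M^G_{k,n}\le m=2k+O(d\log(dn/k))$. ∎

## References

[1] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints: Fundamental limits and measurement construction," arXiv:1108.0443, 2011.

[2] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1207.2829.

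[3] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs," in *Proc. IEEE INFOCOM*, 2011.

[4] N. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," in *Proc. IEEE INFOCOM*, 2007.

[5] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," arXiv:1001.1445, 2010.

[6] B. Spang and M. Wootters, "Unconstraining graph-constrained group testing," arXiv:1809.03589, 2018.

[7] N. H. Bshouty and H. Mazzawi, "On parity check $(0,1)$-matrix over $\mathbb Z_p$," ECCC Report TR09-067, 2009.

[8] A. Ferber, A. Sah, M. Sawhney, and Y. Zhu, "Sparse recovery properties of discrete random matrices," arXiv:2203.06115, 2022.

[9] L. Fukshansky, D. Needell, and B. Sudakov, "An algebraic perspective on integer sparse recovery," *Appl. Math. Comput.*, vol. 340, 2019.

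[10] S. Konyagin and B. Sudakov, "An extremal problem for integer sparse recovery," arXiv:1904.08661, 2019.

[11] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[12] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, vol. 191, 2020.

[13] G. V. Livshyts, K. Tikhomirov, and R. Vershynin, "The smallest singular value of inhomogeneous square random matrices," arXiv:1909.04219, 2019.

[14] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random $\pm1$-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

[15] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

[17] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

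[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[19] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, vol. 113, 2002.

[20] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, 1966.
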